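\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Bs}{\mathcal B^*}
\newcommand{\Uc}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\muon}{\textsc{Muon}}

\title{Muon under Heavy-Tailed Noise:\\ A Short Proof by a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

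\begin{document}
\maketitle

\begin{abstract}
H\"ubler, Pethick and Sra (2026) showed that normalised steepest descent with
momentum attains the optimal heavy-tailed rate in uniformly convex Banach spaces,
and that \muon\ attains it in nuclear norm at the price of a factor $\min\{m,n\}$,
whatever the tail index. Their proof rests on a Banach-space martingale inequality
and, for \muon, on the noncommutative Clarkson inequality. We prove both guarantees
at once, with the same hypotheses and parameters and with smaller constants, and
use neither tool. We add a smoothed dual norm of the momentum error to the
objective and telescope a one-step inequality. For \muon, the geometric input
reduces to the parallelogram law, and $\min\{m,n\}$ appears as the squared Frobenius
radius of the spectral unit ball. The same one-step inequality covers
$(L_0,L_1)$-smooth objectives.
\end{abstract}

\section{Introduction}

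Let $F(x)=\E[f(x,\xi)]$ be a smooth, possibly non-convex function on a Banach space
$\Bc$. The task is to find a point whose gradient has expected dual norm at most
$\varepsilon$, using stochastic gradients whose noise has only a $p$-th moment,
$p\in(1,2]$. For $m\times n$ matrices with the spectral norm, the method of
interest is \muon\ \citep{jordan}. \citet{hps}, henceforth HPS, bound the leading
term of its sample complexity by
\begin{equation}\label{eq:rate}
  \mathcal O\Bigl(\min\{m,n\}\,\frac{\Delta_1L}{\varepsilon^2}
  \Bigl(\frac{\sigma}{\varepsilon}\Bigr)^{\frac p{p-1}}\Bigr),
\end{equation}
where $\Delta_1$, $L$ and $\sigma$ measure the initial gap, the smoothness and the
noise. This is their Theorem~3.5. It builds on their Theorem~3.1, a dimension-free
guarantee for uniformly convex norms. \citet{zhanglin} obtained \eqref{eq:rate}
concurrently.

HPS expand the momentum error as a weighted sum over the whole past and estimate
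its martingale part with three imported results: the duality between uniform
convexity and uniform smoothness, a moment inequality for martingales in uniformly
smooth spaces, and the noncommutative Clarkson inequality. The last one is needed
because the nuclear norm is not uniformly smooth, so that the analysis of \muon\
passes through the Schatten-$p$ norm. Zhang and Lin also use a martingale
inequality and pass through this norm. This suggests a question:
\begin{center}
\emph{Can these guarantees be read off from a single step of the algorithm,\\
using only elementary convexity?}
\end{center}

They can. The dual norm is a supremum over the primal unit ball, so we can smooth
it by subtracting a function that is uniformly convex \emph{on that ball only}.
Heavy tails call for convexity of order $q=p/(p-1)\ge2$. On the unit ball
$\norm y^2\ge\norm y^q$, so for \muon\ the squared Frobenius norm serves for every
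$p$.

\paragraph{Contributions.} The rates are those of HPS; what is new is the proof.
\begin{enumerate}[label=(\roman*)]
\item We prove their Theorem~3.1 from one lemma (Lemma~\ref{lem:step}) and one
telescoping sum. The only tools are the mean value theorem and the inequalities
of Jensen and Young. The momentum recursion is never unrolled.
\item Their Theorem~3.5 on \muon\ is a special case of the same statement. Its
hypothesis is checked by the parallelogram law, with no intermediate Schatten norm.
\item The same one-step inequality yields the $(L_0,L_1)$-smooth versions, namely
Theorems~C.3 and~C.6 and Corollary~C.8 of HPS (Appendix~\ref{app:lzlo}).
\end{enumerate}

\section{Preliminaries}

\textbf{Notation.} We write $\norm\cdot$ for the norm of $\Bc$, $\Uc$ for its
closed unit ball, $\dnorm\cdot$ for the norm of the dual $\Bs$, and
$\nabla F(x)\in\Bs$ for the Fr\'echet derivative. The exponent conjugate to $p$ is
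$q=p/(p-1)\ge2$. On matrices, $\norm\cdot_{S_\infty}$, $\norm\cdot_{S_1}$ and
$\norm\cdot_{\mathrm F}$ are the spectral, nuclear and Frobenius norms.

\medskip\noindent
\textbf{Algorithm.} Fix $x_1\in\Bc$, a stepsize $\eta>0$ and a momentum parameter
$\beta=1-\alpha\in[0,1)$. With i.i.d.\ samples $\xi_t$ and
$m_0=\nabla f(x_1,\xi_1)$, normalised steepest descent with momentum is
\begin{equation}\label{eq:alg}
  m_t=\beta m_{t-1}+\alpha\nabla f(x_t,\xi_t),\qquad
  d_t\in\operatorname*{arg\,min}_{d\in\Uc}\ip{m_t}{d},\qquad
  x_{t+1}=x_t+\eta d_t .
\end{equation}
As usual, the minimiser is taken to exist and to be chosen measurably. Following
HPS, by \muon\ we mean \eqref{eq:alg} on
$(\R^{m\times n},\norm\cdot_{S_\infty})$, where the dual norm is
$\norm\cdot_{S_1}$. We work under their three assumptions, with
$\Delta_1,L,\sigma>0$ so that the parameter formulas below are defined.

\begin{assum}\label{as:gap}
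$F(x_1)-\inf F\le\Delta_1$.
\end{assum}
\begin{assum}\label{as:smooth}
$\dnorm{\nabla F(x)-\nabla F(y)}\le L\norm{x-y}$ for all $x,y\in\Bc$.
\end{assum}
\begin{assum}\label{as:noise}
For each $x\in\Bc$, the noise $\gamma=\nabla f(x,\xi)-\nabla F(x)$ satisfies
$\E\gamma=0$ and $\E\dnorm\gamma^p\le\sigma^p$.
\end{assum}

\subsection{Smoothing the Dual Norm}

All the geometry we need is contained in the following condition.

\begin{definition}\label{def:reg}
Let $K\ge1$. A \emph{$(q,K)$-regulariser} is a function $R\colon\Uc\to[0,1]$ with
$R(0)=0$ and
\begin{equation}\label{eq:reg}
  R(x+y)+R(x-y)\ge 2R(x)+2\bigl(\norm y/K\bigr)^q
  \qquad\text{whenever } x\pm y\in\Uc .
\end{equation}
\end{definition}

Note that $x\pm y\in\Uc$ forces $x,y\in\Uc$. Both settings of HPS provide a
regulariser directly.

\begin{example}\label{ex:reg}\leavevmode
\begin{enumerate}[label=\roman*)]
\item \emph{Uniformly convex norms.} By definition, $\Bc$ is $q$-uniformly convex
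with constant $K\ge1$ if $R(x)=\norm x^q$ satisfies the inequality in
\eqref{eq:reg} for all $x,y\in\Bc$. This $R$ is then a $(q,K)$-regulariser.
\item \emph{The spectral norm.} Let $D=\min\{m,n\}$ and
$R(x)=\norm x_{\mathrm F}^2/D$. Since
$\norm x_{S_\infty}^2\le\norm x_{\mathrm F}^2\le D\norm x_{S_\infty}^2$, the function
$R$ maps $\Uc$ into $[0,1]$. By the parallelogram law and
$\norm y_{S_\infty}\le1$,
\[
  R(x+y)+R(x-y)-2R(x)=\frac{2\norm y_{\mathrm F}^2}{D}
  \ge\frac{2\norm y_{S_\infty}^q}{D}.
\]
Hence $R$ is a $(q,D^{1/q})$-regulariser.
\end{enumerate}
\end{example}

Given a $(q,K)$-regulariser $R$ and $\alpha\in(0,1]$, we smooth the dual norm in the
manner of \citet{nesterov}:
\begin{equation}\label{eq:phi}
  \Phi(u)\coloneqq\sup_{x\in\Uc}\Bigl\{\ip ux-\frac\lambda q R(x)\Bigr\},
  \qquad \lambda\coloneqq\sigma K\alpha^{1/q}.
\end{equation}
As a supremum of $1$-Lipschitz affine functions, $\Phi$ is convex and
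$1$-Lipschitz on $\Bs$. Because $0=R(0)\le R\le1$,
\begin{equation}\label{eq:sandwich}
  \max\{0,\ \dnorm u-\lambda/q\}\le\Phi(u)\le\dnorm u .
\end{equation}
The next lemma describes the effect of one momentum update on $\Phi$.

\begin{lemma}[One Momentum Step]\label{lem:step}
Let $e,h\in\Bs$ be fixed, and let $\gamma$ be a random element of $\Bs$ with
$\E\gamma=0$ and $\E\dnorm\gamma^p\le\sigma^p$. Then
\[
  \E\,\Phi\bigl((1-\alpha)e+h+\alpha\gamma\bigr)
  \le\Phi(e)-\alpha\dnorm e+\dnorm h+2\alpha\lambda .
\]
\end{lemma}

\begin{proof}
Put $u=(1-\alpha)e+h$. The Lipschitz property, convexity with $\Phi(0)=0$, and
\eqref{eq:sandwich} give
\begin{equation}\label{eq:contract}
  \Phi(u)\le(1-\alpha)\Phi(e)+\dnorm h
  \le\Phi(e)-\alpha\dnorm e+\dnorm h+\alpha\lambda/q .
\end{equation}
Any two points of $\Uc$ can be written as $x+y$ and $x-y$. So for every $v\in\Bs$,
by \eqref{eq:reg} with $s=\norm y/K$ and then Young's inequality,
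\begin{align}
  \Phi(u+v)+\Phi(u-v)
  &=\sup_{x\pm y\in\Uc}\Bigl\{2\ip ux+2\ip vy
      -\frac\lambda q\bigl(R(x+y)+R(x-y)\bigr)\Bigr\}\notag\\
  &\le2\Phi(u)+2\lambda\sup_{s\ge0}
      \Bigl\{\frac{K\dnorm v}{\lambda}\,s-\frac{s^q}q\Bigr\}
   \le2\Phi(u)+\frac{2\lambda}p\Bigl(\frac{K\dnorm v}{\lambda}\Bigr)^p .
   \label{eq:twopoint}
\end{align}
Take $v=\alpha\gamma$. Then $\E(K\dnorm v/\lambda)^p\le\alpha$ by the choice of
$\lambda$, and $\E\,\Phi(u-v)\ge\Phi(u)$ by Jensen's inequality. Therefore
$\E\,\Phi(u+\alpha\gamma)\le\Phi(u)+2\alpha\lambda/p$. Now apply
\eqref{eq:contract} and $1/q+2/p\le2$.
\end{proof}

\section{Main Result}

Section~\ref{sec:general} proves the guarantee for every norm with a regulariser,
and Section~\ref{sec:muon} specialises it to \muon.

\subsection{Guarantees for Norms with a Regulariser}\label{sec:general}

\begin{theorem}[Convergence under Heavy-Tailed Noise]\label{thm:main}
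Let Assumptions~\ref{as:gap}--\ref{as:noise} hold. Suppose that $\Bc$ is
$q$-uniformly convex with constant $K$ or, more generally, has a
$(q,K)$-regulariser. For $T\ge1$, run \eqref{eq:alg} with
\[
  \eta=\sqrt{\frac{\Delta_1\alpha}{LT}},\qquad
  \alpha=\min\bigl\{1,\max\{a,w\}\bigr\},\qquad
  a\coloneqq\Bigl(\frac{\Delta_1L}{\sigma^2K^2T}\Bigr)^{\frac p{3p-2}},\qquad
  w\coloneqq T^{-\frac p{2p-1}} .
\]
Then
\[
  \frac1T\sum_{t=1}^T\E\dnorm{\nabla F(x_t)}
  \le3\sqrt{\frac{\Delta_1L}T}
  +7\Bigl(\frac{\Delta_1L}{T}(\sigma K)^{\frac p{p-1}}\Bigr)^{\frac{p-1}{3p-2}}
  +6\,\frac{\sigma K}{T^{\frac{p-1}{2p-1}}} .
\]
\end{theorem}

For uniformly convex $\Bc$ this is Theorem~3.1 of HPS, whose constants are
$9$, $14$ and $10$.

\begin{proof}
Write $e_t=m_t-\nabla F(x_t)$ and $\gamma_t=\nabla f(x_t,\xi_t)-\nabla F(x_t)$, and
let $\E_t$ denote expectation given $\xi_1,\dots,\xi_t$. Our potential is
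\[
  P_t\coloneqq\frac{F(x_t)-\inf F}{\eta}+\frac2\alpha\,\Phi(e_t)\ \ge\ 0 .
\]

\emph{One step.} On the segment $[x_t,x_{t+1}]$ the gradient stays within
$\delta_t\coloneqq L\eta$ of $\nabla F(x_t)$. Also
$\ip{\nabla F(x_t)}{d_t}=-\dnorm{m_t}-\ip{e_t}{d_t}
\le-\dnorm{\nabla F(x_t)}+2\dnorm{e_t}$. By the mean value theorem,
\begin{equation}\label{eq:descent}
  \frac{F(x_{t+1})-F(x_t)}\eta\le-\dnorm{\nabla F(x_t)}+2\dnorm{e_t}+\delta_t .
\end{equation}
By \eqref{eq:alg}, $e_{t+1}=(1-\alpha)e_t+h_t+\alpha\gamma_{t+1}$ with
$h_t=(1-\alpha)(\nabla F(x_t)-\nabla F(x_{t+1}))$. The samples $\xi_1,\dots,\xi_t$
determine $e_t$, $h_t$ and $x_{t+1}$, so Lemma~\ref{lem:step} applies
conditionally:
\begin{equation}\label{eq:error}
  \E_t\Phi(e_{t+1})-\Phi(e_t)\le-\alpha\dnorm{e_t}+(1-\alpha)\delta_t+2\alpha\lambda .
\end{equation}
Add $2/\alpha$ times \eqref{eq:error} to \eqref{eq:descent}. The terms in
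$\dnorm{e_t}$ cancel, leaving
\begin{equation}\label{eq:onestep}
  \dnorm{\nabla F(x_t)}\le P_t-\E_tP_{t+1}+\frac{2-\alpha}{\alpha}\,\delta_t+4\lambda .
\end{equation}

\emph{Telescoping.} Since $e_1=\gamma_1$, \eqref{eq:sandwich} gives
$\E P_1\le\Delta_1/\eta+2\sigma/\alpha$. Taking expectations in \eqref{eq:onestep}
and averaging, we obtain, for any $\eta>0$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:master}
  G\coloneqq\frac1T\sum_{t=1}^T\E\dnorm{\nabla F(x_t)}
  \le\frac{\Delta_1}{\eta T}+\frac{2L\eta}\alpha+\frac{2\sigma}{\alpha T}
  +4\sigma K\alpha^{1/q}.
\end{equation}

\emph{Parameters.} The numbers $a$ and $w$ satisfy
$\sqrt{\Delta_1L/T}=\sigma Ka^{1/2+1/q}$ and $1/T=w^{1+1/q}$. The first two terms of
\eqref{eq:master} sum to $3\sqrt{\Delta_1L/(\alpha T)}$. As $\alpha=1$ or
$\alpha\ge a$, this is at most $3\sqrt{\Delta_1L/T}+3\sigma Ka^{1/q}$. As
$\alpha\ge w$ and $K\ge1$, the third term is at most $2\sigma Kw^{1/q}$. The fourth
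is at most $4\sigma K(a^{1/q}+w^{1/q})$. Thus
$G\le3\sqrt{\Delta_1L/T}+7\sigma Ka^{1/q}+6\sigma Kw^{1/q}$, which is the claim.
\end{proof}

\subsection{Guarantees for \texorpdfstring{\muon}{Muon}}\label{sec:muon}

\begin{corollary}[Convergence of \muon]\label{cor:muon}
Let Assumptions~\ref{as:gap}--\ref{as:noise} hold on
$(\R^{m\times n},\norm\cdot_{S_\infty})$. Run \muon\ with the parameters of
Theorem~\ref{thm:main} for $K=\min\{m,n\}^{(p-1)/p}$. Then
\[
  \frac1T\sum_{t=1}^T\E\norm{\nabla F(x_t)}_{S_1}
  \le3\sqrt{\frac{\Delta_1L}T}
  +7\Bigl(\min\{m,n\}\frac{\Delta_1L\sigma^{\frac p{p-1}}}{T}\Bigr)^{\frac{p-1}{3p-2}}
  +6\,\frac{\min\{m,n\}^{\frac{p-1}p}\sigma}{T^{\frac{p-1}{2p-1}}} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the regulariser of Example~\ref{ex:reg}~ii).
\end{proof}

This is Theorem~3.5 of HPS, again with smaller constants, and its middle term gives
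\eqref{eq:rate}. The proof also shows why the dimension factor does not depend on
$p$. The leading term of the sample complexity is proportional to $K^q$, and in
Example~\ref{ex:reg}~ii) this equals $\max_{x\in\Uc}\norm x_{\mathrm F}^2$ for every
$q$.

\begin{remark}\label{rem:network}
Example~\ref{ex:reg}~ii) uses only a Hilbert norm $|\cdot|$ with
$\norm x^2\le|x|^2\le D\norm x^2$. Consider a network with matrices
$W_l\in\R^{m_l\times n_l}$ and vectors $v_j\in\R^{k_j}$, normed by the maximum of all
$\norm{W_l}_{S_\infty}$ and $\norm{v_j}_{\ell_\infty}$. The Euclidean norm of all
entries qualifies with $D=\sum_l\min\{m_l,n_l\}+\sum_jk_j$. So
Corollary~\ref{cor:muon} holds in the corresponding dual norm with this $D$ in place
of $\min\{m,n\}$, as in Remarks~3.6 and~C.9 of HPS.
\end{remark}

\section{Related Work}

\textbf{Proofs of the Same Rate.} The tools imported by HPS come from
\citet{bcl}, \citet{wenzel} and \citet{hk}; the martingale inequality goes back to
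\citet{pisier}.\footnote{As stated in Theorem~2.4 of HPS, that inequality lacks a
constant factor, which has no effect on their rates. For $\Bs=\R$ and $p=3/2$ it
would give $\E|Y_1+Y_2|^p\le\E|Y_1|^p+\E|Y_2|^p$. Let $Y_1$ be a fair sign and
$Y_2=Y_1Z$, where $Z$ is independent of $Y_1$ and equals $-9$ with probability
$1/37$ and $1/4$ otherwise. The left side exceeds $72/37$, while the right side is
$68.5/37$. Our results confirm the constants stated in their convergence theorems.}
\citet{zhanglin} express their bound through a martingale constant of the dual norm
and estimate it, for the nuclear norm, by way of Schatten-$p$. They also treat
inexact updates and gradient-dependent noise, which we do not. \citet{yu} and
\citet{choudhury} analyse \muon\ under different heavy-tailed noise models.

\medskip\noindent
\textbf{Normalised Momentum and Potentials.} The descent inequality
\eqref{eq:descent} and the recursion for $e_t$ are standard \citep{cm20}, and our
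parameters are those of HPS. Euclidean heavy-tailed rates without clipping were
proved by \citet{hfh} and \citet{liuzhou}. The closest argument in structure is that
of \citet{he}, who telescope a Euclidean potential of the form
$F(x_t)+c_t\norm{e_t}_2^p$. We replace the $p$-th power by the Lipschitz function
$\Phi$. This admits non-smooth dual norms. It also makes the gradient drift enter
\eqref{eq:error} linearly, which is what $(L_0,L_1)$-smoothness needs.

\medskip\noindent
\textbf{Smoothing and Uniform Convexity.} The ingredients of Lemma~\ref{lem:step}
are classical. Besides the smoothing of \citet{nesterov}, the computation
\eqref{eq:twopoint} is the one behind convexity--smoothness duality
\citep{lindenstrauss,bcl}, carried out on the unit ball. The Jensen step is a
symmetrisation in the spirit of \citet{vbe}. \citet{sst} relate bounded uniformly
convex functions on a ball to martingale type. Uniformly convex mirror maps are a
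known remedy for infinite variance in convex optimisation \citep{ny,vural}, and
\citet{liu} and \citet{fhl} showed that Euclidean methods already suffice on bounded
domains. Example~\ref{ex:reg}~ii) exploits the same effect, with the ball of update
directions as the bounded set. \citet{mustafi} use a Fenchel smoothing of the nuclear
norm to define a regularised \muon\ and its kinetic energy. Here the smoothing is
applied to the momentum error, and the algorithm is unchanged.

\section{Conclusion and Limitations}

The heavy-tailed guarantees for uniformly convex norms and for \muon\ both follow
from the one-step inequality \eqref{eq:onestep}. The two cases differ only in the
choice of $R$.

We do not revisit the lower bounds of HPS or their conditional gradient variant.
Like theirs, our bounds hold in expectation and for exact linear minimisation. When
Theorem~\ref{thm:main} is applied to a particular uniformly convex space, such as
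Schatten-$r$ with $r$ finite, the convexity constant remains an input that has to be
supplied.

\appendix

\section{\texorpdfstring{$(L_0,L_1)$}{(L0,L1)}-Smoothness}\label{app:lzlo}

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:muon} are complete as
given. Here we recover the more general statements from the appendix of HPS.

\subsection{The Guarantee}

Let $L_0,L_1\ge0$, not both zero. As in HPS, a differentiable $F$ is
\emph{$(L_0,L_1)$-smooth} if, for all $x,y\in\Bc$,
\[
  \dnorm{\nabla F(x)-\nabla F(y)}
  \le\bigl(L_0+L_1\dnorm{\nabla F(x)}\bigr)\,A(L_1\norm{x-y})\,\norm{x-y},
\]
where $A(c)=(\exp(c)-1)/c$ and $A(0)=1$. We use only $A(c)\le\exp(c)$.

\begin{theorem}\label{thm:lzlo}
Let $F$ be $(L_0,L_1)$-smooth, let Assumptions~\ref{as:gap} and~\ref{as:noise} hold,
and let $\Bc$ have a $(q,K)$-regulariser. Define $a$ and $w$ as in
Theorem~\ref{thm:main} with $L=L_0$. Reading $1/0$ as $\infty$, run \eqref{eq:alg}
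with
\[
  \eta=\min\Bigl\{\frac\alpha{5L_1},\sqrt{\frac{\Delta_1\alpha}{L_0T}}\Bigr\},\qquad
  \alpha=\min\bigl\{1,\max\{a,b,w\}\bigr\},\qquad
  b\coloneqq\Bigl(\frac{5\Delta_1L_1}{2\sigma KT}\Bigr)^{\frac p{2p-1}} .
\]
Then
\begin{align*}
  \frac1T\sum_{t=1}^T\E\dnorm{\nabla F(x_t)}
  \le{}&9\,\frac{\Delta_1L_1}T+5\sqrt{\frac{\Delta_1L_0}T}
  +12\Bigl(\frac{\Delta_1L_0(\sigma K)^q}T\Bigr)^{\frac{p-1}{3p-2}}\\
  &+14\Bigl(\frac{\Delta_1L_1(\sigma K)^q}T\Bigr)^{\frac{p-1}{2p-1}}
  +10\,\frac{\sigma K}{T^{\frac{p-1}{2p-1}}} .
\end{align*}
\end{theorem}

The corresponding constants in HPS are $12$, $9$, $14$, $14$ and $10$.

\begin{proof}
Inequality \eqref{eq:onestep} used only that the gradient stays within $\delta_t$ of
$\nabla F(x_t)$ on $[x_t,x_{t+1}]$. Since $L_1\eta\le\alpha/5$, we may now take
$\delta_t=\exp(\alpha/5)\,\eta\,(L_0+L_1\dnorm{\nabla F(x_t)})$. Moreover
$(2-\alpha)\exp(\alpha/5)\le2\exp(-\alpha/2+\alpha/5)\le2$. Hence \eqref{eq:master}
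holds with $L_0+L_1G$ in place of $L$. Here $G$ is finite, because
$\norm{x_t-x_1}\le\eta T$ and $\nabla F$ is bounded on bounded sets. Using
$2L_1\eta/\alpha\le2/5$ and
$1/\eta\le5L_1/\alpha+\sqrt{L_0T/(\Delta_1\alpha)}$, we get
\[
  \frac35\,G\le\frac{5\Delta_1L_1}{\alpha T}+3\sqrt{\frac{\Delta_1L_0}{\alpha T}}
  +\frac{2\sigma}{\alpha T}+4\sigma K\alpha^{1/q}.
\]
We have $5\Delta_1L_1/T=2\sigma Kb^{1+1/q}$, and $\alpha=1$ or $\alpha\ge b$. So the
first term is at most $5\Delta_1L_1/T+2\sigma Kb^{1/q}$. The next two are bounded as
in Theorem~\ref{thm:main}, and $\alpha^{1/q}\le a^{1/q}+b^{1/q}+w^{1/q}$. Therefore
\[
  \frac35\,G\le\frac{5\Delta_1L_1}T+3\sqrt{\frac{\Delta_1L_0}T}
  +\sigma K\bigl(7a^{1/q}+6b^{1/q}+6w^{1/q}\bigr).
\]
Multiply by $5/3$ and use $(5/2)^{(p-1)/(2p-1)}\le(5/2)^{1/3}<1.4$.
\end{proof}

\subsection{Recovering the Statements of HPS}

In each case it suffices to name a regulariser and apply Theorem~\ref{thm:lzlo}.

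\paragraph{\muon\ (Corollary~C.8).} Use Example~\ref{ex:reg}~ii).

\paragraph{Unmatched exponents (Theorem~C.3).} Let $\Bc$ be $s$-uniformly convex with
constant $K$ for some $s\ge2$. Put $r=\min\{p,s/(s-1)\}$ and $r'=r/(r-1)\ge s$. Since
$\norm y/K\le1$ on $\Uc$, the function $\norm x^s$ is an $(r',K)$-regulariser. By
Jensen's inequality, Assumption~\ref{as:noise} holds with exponent $r$ and the same
$\sigma$. So Theorem~\ref{thm:lzlo} applies with $(r,r')$ in place of $(p,q)$.

\paragraph{An equivalent smooth norm (Theorem~C.6).} Let $|\cdot|$ be a norm on $\Bs$
with $|u|\le\dnorm u\le\rho|u|$ and
$|u+v|^p+|u-v|^p\le2|u|^p+2S^p|v|^p$ for all $u,v$, where $S\ge1$. Put
$N(x)=\sup_{|u|\le1}\ip ux$. Then $\norm x\le N(x)\le\rho\norm x$ and
$N(x)^q/q=\sup_u\{\ip ux-|u|^p/p\}$. Testing $x\pm y$ against $u\pm v$ gives
\[
  \frac{N(x+y)^q+N(x-y)^q}q
  \ge2\sup_{u,v}\Bigl\{\ip ux-\frac{|u|^p}p+\ip vy-\frac{S^p|v|^p}p\Bigr\}
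  =\frac{2N(x)^q+2(N(y)/S)^q}q .
\]
Hence $(N/\rho)^q$ is a $(q,\rho S)$-regulariser, and Theorem~\ref{thm:lzlo} applies
with $K=\rho S$.

\end{document}
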